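\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\uu}{\mathbf u}
\newcommand{\ab}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\cb}{\mathbf c}
\newcommand{\eb}{\mathbf e}
\newcommand{\fb}{\mathbf f}
\newcommand{\rb}{\mathbf r}
\newcommand{\tb}{\mathbf t}
\newcommand{\poly}{\mathrm{poly}}
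\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf The Complexity of Bayesian Regression Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian regression game, a learner fits a linear model while a data generator with private weights perturbs the features. Existing convergence guarantees for computing an equilibrium assume monotonicity, which fails already for least squares in one dimension. We determine the complexity of the problem without this assumption, for unconstrained players with ridge regularization and quadratic manipulation costs. For finite priors, an $\epsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\epsilon)$ in two settings: deterministically for all smooth convex losses under which the players pull each prediction in opposite directions, and in expectation for least squares with arbitrary targets. Both algorithms extend by sampling to continuous priors, with polynomial dependence on $1/\epsilon$. For logistic losses we prove a trichotomy. The problem is solvable in polynomial time if every target differs from the label, CLS-complete if every target equals the label, and PPAD-complete, even at inverse-polynomial accuracy, if both kinds of instance are allowed. As a consequence, finding a performatively stable point of regularized logistic regression is PPAD-complete under the standard strategic shift $\x\mapsto\x-\w/10$.
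\end{abstract}

\section{Introduction}
The data seen by a deployed model are often supplied by someone who cares about its predictions. A spammer rewrites a message to pass a filter, and a loan applicant adjusts a profile to raise a score. Such an interaction is rarely zero-sum: the lender wants to reject a bad applicant, but is as eager as a good applicant to have the loan approved. \citet{BKS12} modeled it as a general-sum game between a learner and a data generator. \citet{GSBS13} added a prior over the weights that the generator places on the instances, and called the result a \emph{Bayesian regression game}.

\citet{GJL21} asked whether the theory extends from squared losses to others, such as the logistic and smooth hinge losses, and whether equilibria can be computed efficiently. They wrote the equilibrium condition as a variational inequality (VI) in a Hilbert space. They proved asymptotic convergence of one algorithm under strict monotonicity, and an $O(1/t)$ rate for another under strong monotonicity and a finite prior.

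Monotonicity is a severe restriction here, because a prediction is a product of the two players' variables. Take squared losses, one instance, one feature, unit weights, and label and target zero. At $w=\bar x=2$ the Jacobian of the players' gradients is $\left(\begin{smallmatrix}5&8\\8&5\end{smallmatrix}\right)$, which is indefinite. Hardness theorems for general games do not settle the matter either, since here the loss functions are fixed and only the data can be chosen. Two questions remain: \textit{Which regression games can be solved efficiently without monotonicity? Are any of the standard ones intractable?}

\paragraph{Contributions.} Table~\ref{tab:main} summarizes our answers. First, we reduce the equilibrium problem for an arbitrary prior to an equation in the learner's parameters alone, and show that it always has a solution. Second, we give two polynomial-time algorithms. Neither restricts the strength of the manipulation relative to the regularization. Third, we classify logistic games according to the instances on which the players agree. The boundary is sharp: one instance whose target equals its label turns a polynomial-time problem into a PPAD-complete one. The same proof settles the complexity of performative stability in the strategic logistic regression model of \citet{PZMH20}.

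\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Losses & Time $\poly(\log B,\log\frac1\epsilon)$ & Time $\poly(B,\frac1\epsilon)$ & Theorem\\
\midrule
opposed convex, e.g.\ logistic with $z_i=-y_i$ & yes & yes & \ref{thm:opposed}\\
squared, arbitrary targets & yes (expected) & yes (expected) & \ref{thm:ls}\\
logistic with $z_i=y_i$ & CLS-complete & yes & \ref{thm:cls}\\
logistic, both kinds of instance & PPAD-complete & PPAD-complete & \ref{thm:ppad}\\
\bottomrule
\end{tabular}
\caption{Complexity for finite priors. Here $y_i$ is a label, $z_i$ is the generator's target, and $B$ bounds the magnitude of the data.}\label{tab:main}
\end{table}

\paragraph{Organization.} Section~\ref{sec:model} defines the game and derives the finite-dimensional equation. Sections~\ref{sec:opposed} and~\ref{sec:ls} give the algorithms, Section~\ref{sec:hard} gives the hardness results, and Section~\ref{sec:conclusion} discusses what is left open. The appendix states the results we use from the literature and contains all proofs.

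\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The $j$th unit vector is $\eb_j$. Each occurrence of $\poly(\cdot)$ stands for a fixed polynomial, and $\epsilon\in(0,1]$ throughout.

\subsection{Related Work}
\paragraph{Prediction games.} \citet{BKS12}, \citet{GSBS13} and \citet{GJL21} give sufficient conditions for existence and uniqueness of an equilibrium. Polynomial-time algorithms are known for a different solution concept, in which a least-squares learner commits first and knows the generator's weight \citep{BTG20,WHJLW22}. Those works exploit the fact that the nonconvexity enters through the scalar $\|\w\|^2$, and so do we. Our problem has no objective function to minimize, however. Our first algorithm is also close in spirit to the binary search over parametrized linear programs used for rank-one games by \citet{AGMSS21}.

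\paragraph{Performative prediction.} An equilibrium of a regression game is a performatively stable point \citep{PZMH20} of a strategic classification or regression problem \citep{HMPW16}. Repeated retraining finds such a point when the distribution shift is weak. \citet{ACPSY26} proved PPAD-completeness just beyond that regime. Their reduction writes an arbitrary affine VI into the map from models to distributions. In our instances the shift is fixed and isotropic, and the loss is logistic. The input consists of a labeled data set and nothing else.

\paragraph{Complexity of stationary points.} PPAD is the class for which finding a Nash equilibrium of a bimatrix game is complete \citep{CDT09}. Its subclass $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures gradient descent \citep{FGHS22} and KKT points of quadratic programs \citep{FGHS24}. \citet{BC26} showed that min-max stationarity on the cube is PPAD-hard. \citet{BCCH26} and \citet{APSY26} extended this to quadratic objectives. Our reductions start from the two quadratic problems.

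\section{Bayesian Regression Games}\label{sec:model}
We first fix the model, and then eliminate the generator's strategy from the equilibrium conditions.

\subsection{Basic setup}
The data matrix $X$ has rows $\x_1,\dots,\x_n\in\br^m$. Instance $i$ has a loss $\ell_i$ and a public weight $\gamma_i\ge0$ for the learner, and a loss $h_i$ and a private weight $c_i\ge0$ for the generator. The vector $\cb$ is drawn from a prior $q$. The learner chooses $\w\in\br^m$. The generator sees $\cb$ and chooses $\bar X=\sigma(\cb)\in\br^{n\times m}$. Their costs are
\[
\theta_l(\w,\bar X)=\sum_{i}\gamma_i\ell_i(\bar\x_i^\top\w)+\tfrac12\|\w\|^2,\qquad
\theta_d(\w,\bar X,\cb)=\sum_i c_ih_i(\bar\x_i^\top\w)+\tfrac12\|\bar X-X\|_F^2 .
\]

\begin{example}[squared]
$\ell_i(p)=\frac12(p-y_i)^2$ and $h_i(p)=\frac12(p-z_i)^2$, with $y_i,z_i\in\br$.
\end{example}
\begin{example}[logistic]
$\ell_i(p)=\log(1+e^{-y_ip})$ and $h_i(p)=\log(1+e^{-z_ip})$, with $y_i,z_i\in\{\pm1\}$. We also consider a logistic learner facing a \emph{linear} generator, $h_i(p)=-z_ip$.
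\end{example}

The squared and logistic games are the two examples of \citet{GJL21}, except that they confine the logistic players to unit balls. Our players are unconstrained. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
The functions $\ell_i\ge0$ and $h_i$ are convex. Their derivatives are $B$-Lipschitz and can be evaluated in time polynomial in the number of input and output bits. The quantities $\|\x_i\|$, $\gamma_i$, $\ell_i(0)$, $|\ell_i'(0)|$, $|h_i'(0)|$ and $\EE_q[c_i^3]$ are at most the integer $B\geq 1$.
\end{assumption}

A finite prior is given as an explicit list. All input numbers, including $B$, are rational and written in binary.

\begin{definition}
A pair $(\w,\sigma)$ is an \emph{$\epsilon$-equilibrium} if neither player can lower its expected cost by more than $\epsilon$. A $0$-equilibrium is a \emph{Bayesian equilibrium}.
\end{definition}

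\begin{definition}
Instance $i$ is \emph{manipulable} if $q(c_i>0)>0$. It is \emph{opposed} if $\ell_i'(p)h_i'(p)\le0$ for all $p$, and \emph{aligned} if $h_i=\ell_i$.
\end{definition}

In a logistic game, an instance is opposed if $z_i=-y_i$ and aligned otherwise.

\subsection{Finite-dimensional model}
For $u\in\br$ and $\tau\ge0$, let $P_i(u,\tau)$ be the unique $p$ with $p+\tau h_i'(p)=u$. The generator's cost is strongly convex. Its first-order condition shows that the unique best response $\sigma_\w(\cb)$ has rows
\begin{equation}\label{eq:br}
\bar\x_i=\x_i-c_ih_i'(p_i)\,\w,\qquad\text{where}\quad p_i=\bar\x_i^\top\w=P_i(\x_i^\top\w,\,c_i\|\w\|^2).
\end{equation}
For squared losses this is Lemma~1 of \citet{GSBS13}. The learner's gradient against this response is
\begin{equation}\label{eq:V}
V(\w)=\w+\sum_i\gamma_i\,\EE_q[\ell_i'(p_i)\bar\x_i]=\Big[\nabla\Psi_s(\w)+\mu(\w,s)\,\w\Big]_{s=\|\w\|^2},
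\end{equation}
where
\[
\Psi_s(\w)=\sum_i\gamma_i\int_0^{\x_i^\top\w}\EE_q\big[\ell_i'(P_i(u,c_is))\big]\,du,\qquad
\mu(\w,s)=1-\sum_i\gamma_i\,\EE_q\big[c_i\,(\ell_i'h_i')(P_i(\x_i^\top\w,c_is))\big].
\]
In general $V$ is not a gradient field. In particular it differs from the gradient of $\EE_q[\theta_l(\w,\sigma_\w(\cb))]$, which is the objective of a learner who commits first.

We call $\w$ an \emph{$\epsilon$-solution} if $\|V(\w)\|\le\epsilon$. Put $\Gamma=nB^2$ and $R=1+\Gamma$.

\begin{lemma}\label{lem:basic}
\textup{(i)} Each $\Psi_s$ is convex. For $r\geq1$, on the set where $\|\w\|\le r$ and $0\le s\le r$, the maps $\nabla\Psi_s(\w)$, $\mu(\w,s)$ and $V(\w)$ are bounded and Lipschitz with constants $\poly(n,B,r)$.

\textup{(ii)} $\ip{V(\w)}{\w}\ge\|\w\|^2-\Gamma$. Hence every $1$-solution has norm at most $R$.

\textup{(iii)} If $\w$ is an $\epsilon$-solution, then $(\w,\sigma_\w)$ is an $\epsilon^2/2$-equilibrium. Conversely, if $q$ is a point mass and $(\w,\bar X)$ is an $\epsilon$-equilibrium, then $\|V(\w)\|\le\poly(n,B)\sqrt\epsilon$.
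\end{lemma}

By part (iii), our algorithms and hardness results for solutions apply to approximate equilibria as well. By part (i), the hardness results also apply to finding a point close to an exact equilibrium, which is the notion used by \citet{GJL21}.

\subsection{Equilibrium existence and continuous priors}
\begin{theorem}\label{thm:exist}
The Bayesian equilibria are, up to null sets, the pairs $(\w,\sigma_\w)$ with $V(\w)=0$, and at least one exists. For finite priors, finding an $\epsilon$-solution is in PPAD.
\end{theorem}

\begin{proposition}\label{prop:sample}
From $\poly(n,B,1/\epsilon)\log(2/\delta)$ samples of $q$ one can construct, in polynomial time, a finite prior $\hat q$ with the following property. With probability at least $1-\delta$, every $\epsilon/2$-solution for $\hat q$ is an $\epsilon$-solution for $q$.
\end{proposition}

Each algorithm below therefore handles any prior that can be sampled, in time polynomial in the input size, $B$, $1/\epsilon$ and $\log(1/\delta)$. The strategy $\sigma_\w$ is an exact best response for every type, including types that were never sampled.

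\section{Penalized Bisection on the Norm}\label{sec:opposed}
This section treats games such as spam filtering, in which each manipulated prediction is pushed in the direction the learner dislikes.

\begin{assumption}\label{ass:opposed}
Every manipulable instance is opposed.
\end{assumption}

The assumption gives $\mu\ge1$. By Eq.~\eqref{eq:V}, a nonzero equilibrium then minimizes the convex function $\Psi_s$ over the ball $\|\w\|^2\le s$, with multiplier $\mu$. \emph{Penalized bisection on the norm} (PBN) searches for a value of $s$ at which the multiplier comes out right. For a small $\tau>0$, define
\begin{gather*}
\w(s)=\mathop{\rm argmin}_{\w}\ \Psi_s(\w)+\tfrac14\|\w\|^2+\tfrac1{4\tau}\big(\|\w\|^2-s\big)_+^2,\\
\Delta(s)=\tfrac12+\tfrac1\tau\big(\|\w(s)\|^2-s\big)_+-\mu(\w(s),s).
\end{gather*}

\begin{algorithm}[h]
\caption{Penalized Bisection on the Norm (PBN)}\label{alg:pbn}
\begin{algorithmic}[1]
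\STATE \textbf{Input:} a game with a finite prior; accuracy $\epsilon$; the bound $K=\poly(n,B)$ of Appendix~\ref{app:opposed}.
\STATE \textbf{Initialize:} $\delta=\epsilon/(10K^2)$, $\tau=\delta^3/K$, $I=[0,2\Gamma+2]$. Let $\widehat\Delta$ denote $\Delta$ computed to accuracy $\delta$.
\STATE If $\widehat\Delta(0)\le2\delta$, return $\w(0)$.
\LOOP
\STATE Let $s$ be the midpoint of $I$. If $|\widehat\Delta(s)|\le2\delta$, return $\w(s)$.
\STATE Replace $I$ by its right half if $\widehat\Delta(s)>0$, and by its left half otherwise.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:opposed}
Under Assumption~\ref{ass:opposed}, Algorithm~\ref{alg:pbn} returns an $\epsilon$-solution after solving $O(\log(2nB/\epsilon))$ strongly convex problems in $\br^m$. It runs in time polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}

The theorem covers $\ell_i(p)=\phi(y_ip)$ and $h_i(p)=\psi(-y_ip)$ for any smooth, convex, nonincreasing $\phi\ge0$ and $\psi$. The running time depends on smoothness only through $\log B$. We can therefore also compute $\epsilon$-equilibria for the hinge loss in polynomial time, by smoothing it at an exponentially small scale.

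\section{Randomized Planar Search}\label{sec:ls}
For squared losses $\mu$ may be negative, and the convexity used above is lost. In exchange, $\nabla\Psi_s(\w)=A(s)\w-\bb(s)$ is affine, with
\[
A(s)=\sum_i\gamma_i\,\EE_q\Big[\frac1{1+c_is}\Big]\x_i\x_i^\top,\qquad
\bb(s)=\sum_i\gamma_i\Big(y_i-z_i\,\EE_q\Big[\frac{c_is}{1+c_is}\Big]\Big)\x_i .
\]
An equilibrium is thus determined by the two numbers $s$ and $\mu$, unless $A(s)+\mu I$ is singular. \emph{Randomized planar search} (RPS) removes the singular case by a random perturbation.

\begin{algorithm}[h]
\caption{Randomized Planar Search (RPS)}\label{alg:rps}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a game with squared losses and a finite prior; accuracy $\epsilon$.
\LOOP
\STATE Draw $\xi$ uniformly from the grid in $[0,\epsilon/(4m)]^m$ specified in Appendix~\ref{app:ls}.
\STATE Form the rational map $W(s,\nu)=(A(s)+\nu I)^{-1}(\bb(s)+\xi)$.
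\STATE If some $(s,\nu)\in\br^2$ satisfies $\|V(W(s,\nu))\|<\epsilon$, find a rational one and return $W(s,\nu)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ls}
For squared losses with arbitrary labels and targets, Algorithm~\ref{alg:rps} returns an $\epsilon$-solution in expected time polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}

Randomness affects only the running time, and the output is always correct. With Proposition~\ref{prop:sample}, the theorem gives a provably efficient algorithm for the original game of \citet{GSBS13}.

\section{Hardness for Logistic Losses}\label{sec:hard}
If all manipulable instances are aligned, then $V$ is a gradient field, and the problem has exactly the complexity of gradient descent.

\begin{theorem}\label{thm:cls}
Consider logistic games with finite priors in which every manipulable instance is aligned. An $\epsilon$-solution can be found in time polynomial in the input size, $B$ and $1/\epsilon$. With numbers in binary, the problem is CLS-complete, even if the prior is a point mass and only one instance is manipulable.
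\end{theorem}

When both kinds of instance occur, even polynomial dependence on $B$ and $1/\epsilon$ is impossible unless PPAD has polynomial-time algorithms.

\begin{theorem}\label{thm:ppad}
For a logistic learner and a logistic generator with a finite prior, finding an $\epsilon$-solution is PPAD-complete. Hardness holds when $\epsilon=1$, $B\le\poly(m)$, the prior is a point mass, the $\gamma_i$ are integers, all targets are $+1$, and exactly one label is $+1$. One may require in addition either that $c_i=1/10$ for all $i$, or that only two instances are manipulable. The same statements hold for a linear generator.
\end{theorem}

Since the losses are summed, $\epsilon=1$ corresponds to inverse-polynomial accuracy for the average loss. The next statement makes this explicit. Its model is that of the credit-scoring experiment of \citet{PZMH20}, with all features strategic.

\begin{corollary}\label{cor:perf}
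Given $n$ labeled points $(\x_i,y_i)$ of norm $\poly(n)$, let $\mathcal D(\w)$ be uniform on the points $(\x_i-\w/10,\,y_i)$, and let $f(\w;\x,y)=\log(1+e^{-y\x^\top\w})+\|\w\|^2/(2n)$. It is PPAD-complete to find $\w$ with
\[
\big\|\EE_{(\x,y)\sim\mathcal D(\w)}[\nabla_\w f(\w;\x,y)]\big\|\le1/n .
\]
\end{corollary}

We outline the proof of Theorem~\ref{thm:ppad}. By Eq.~\eqref{eq:V}, the tangential part of $V$ on each sphere about the origin is a gradient. Only the radial direction can carry a non-gradient interaction, so a general VI cannot be written into $V$ directly. We first construct a hard field of the form $\nabla\Phi(\vv)+(k+2)v_k\eb_1$ on $\br^k$. The potential couples the coordinates along a path, and the extra term observes one end of the path and pushes on the other. This confines all zeros to a neighborhood of a saddle of high index, where we place a min-max problem.

We then realize this field with data. One aligned and one opposed instance fix $\|\w\|\approx1$. Together they supply negative curvature in all tangential directions, and they produce the term $v_k\eb_1$ through the radius. What is left is a sum of convex functions of one linear form each, which we build from instances with large features.

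\section{Conclusions}\label{sec:conclusion}
Monotonicity is not needed to solve Bayesian regression games. Least-squares games and games with opposed losses can be solved in polynomial time. For logistic losses, the difficulty comes from instances on which the players agree, and a single one suffices for PPAD-completeness.

Our algorithms bound the players' incentives to deviate, and not the distance to an exact equilibrium. Our PPAD-hard instances have polynomially large features and require inverse-polynomial accuracy. The complexity of logistic games with unit-ball constraints remains open, as does that of games in which manipulation costs have different shapes for different instances.

\appendix
\section{Background Results}
The two reductions start from the following results. In the first, the matrix $J$ records which coordinates minimize and which maximize.

\begin{proposition}[{\citealp[Theorem~4.1]{BCCH26}}]\label{prop:minmax}
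The following problem is PPAD-hard for some $\epsilon_0=1/\poly(d)\leq1$. The input is a symmetric $Q\in[-2,2]^{d\times d}$, a vector $\bb\in[-1,1]^d$, and a diagonal matrix $J$ with diagonal entries $\pm1$. The task is to find $\tb\in[0,1]^d$ such that $[J(Q\tb+\bb)]_i\,(t'-t_i)\ge-\epsilon_0$ for all $i\in[d]$ and $t'\in[0,1]$.
\end{proposition}

\begin{proposition}[\citealp{FGHS24}]\label{prop:qp}
The following problem is CLS-hard. The input is a symmetric $Q$ and a vector $\bb$, both of norm at most $1$, and $\epsilon_0>0$ in binary. The task is to find $\vv\in[-1,1]^k$ with $\ip{Q\vv+\bb}{\vv'-\vv}\ge-\epsilon_0$ for all $\vv'\in[-1,1]^k$.
\end{proposition}

This is the KKT problem for box-constrained quadratic programs, after rescaling. For exponentially small $\epsilon_0$ it is equivalent to the exact problem, by the usual linear programming rounding. We also use three standard facts.
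\begin{itemize}
\item[(F1)] Let a self-map of a cube be computable to any precision in polynomial time, with a Lipschitz constant of polynomial bit length. Finding a point that it moves by at most a given tolerance is in PPAD \citep{EY10}.
\item[(F2)] Define the degree of a complex affine variety as the sum of the degrees of its components. A variety cut out by $r$ polynomials of degree at most $d$ has degree at most $d^r$. Taking the closure of a linear projection does not increase the degree. A proper subvariety of degree $e$ lies in the zero set of a nonzero polynomial of degree at most $e$ \citep{Hei83}.
\item[(F3)] Given strict inequalities between rational polynomials in two variables, in dense encoding, one can find a rational solution or decide that there is no real solution in polynomial time \citep{Col75}.
\end{itemize}

\section{Postponed Proofs in Section~\ref{sec:model}}
\paragraph{Proof of Lemma~\ref{lem:basic}.}
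(i) Since $h_i'$ is nondecreasing, $P_i(\cdot,\tau)$ is nondecreasing and $1$-Lipschitz, and $|h_i'(P_i(u,\tau))|\le|h_i'(u)|$. The integrand defining $\Psi_s$ is thus nondecreasing in $u$, which gives convexity.

If $p'=P_i(u,\tau')$, then $p'=P_i(u+(\tau-\tau')h_i'(p'),\tau)$. Hence
\[
|P_i(u,\tau)-P_i(u,\tau')|\le|\tau-\tau'|\,|h_i'(u)|.
\]
It follows that for $|u|\le Br$ and $0\le s\le r^2$, the two functions
\begin{equation}\label{eq:integrands}
\ell_i'(P_i(u,cs))\qquad\text{and}\qquad c\,(\ell_i'h_i')(P_i(u,cs))
\end{equation}
are bounded by $\poly(B,r)(1+c)^2$ and are $\poly(B,r)(1+c)^3$-Lipschitz in $(u,s)$. Taking expectations proves (i).

(ii) Convexity and $\ell_i\ge0$ give $\ell_i'(p)p\ge-\ell_i(0)$. Therefore
\begin{equation}\label{eq:euler}
\ip{V(\w)}{\w}=\|\w\|^2+\sum_i\gamma_i\,\EE_q[\ell_i'(p_i)p_i]\ \ge\ \|\w\|^2-\Gamma .
\end{equation}
The right side exceeds $\|\w\|$ when $\|\w\|>R$.

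(iii) Against the fixed strategy $\sigma_\w$, the learner's expected cost is $1$-strongly convex. By dominated convergence its gradient at $\w$ is $V(\w)$. The learner can thus gain at most $\|V(\w)\|^2/2$, and the generator can gain nothing.

For the converse, comparing $\w$ with $0$ gives $\|\w\|^2\le2\Gamma+2$. Strong convexity of $\theta_d$ gives $\|\bar X-\sigma_\w(\cb)\|_F^2\le2\epsilon$. So $\bar X$ is polynomially bounded, and $\theta_l(\cdot,\bar X)$ has an $L$-Lipschitz gradient with $L=\poly(n,B)$. Hence $\|\nabla_\w\theta_l(\w,\bar X)\|^2\le2L\epsilon$. Replacing $\bar X$ by $\sigma_\w(\cb)$ changes this gradient by at most $\poly(n,B)\sqrt\epsilon$. \qed

\paragraph{Proof of Theorem~\ref{thm:exist}.}
The characterization follows from Eq.~\eqref{eq:br} and the learner's first-order condition. The map $V$ is continuous and points outward on the sphere of radius $R$. It therefore has a zero, by Brouwer's theorem.

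For membership in PPAD, apply (F1) to the map that sends $\w$ to the projection of $\w-V(\w)$ onto $[-R-1,R+1]^m$. A tolerance of $\epsilon/\poly(n,m,B)$ gives $\ip{V(\w)}{\w'-\w}\ge-\epsilon$ for all $\w'$ in the cube. Taking $\w'=0$ gives $\|\w\|^2\le\Gamma+1\le R^2$. The unit ball about $\w$ then lies in the cube, so $\|V(\w)\|\le\epsilon$. \qed

\paragraph{Proof of Proposition~\ref{prop:sample}.}
The radius $R$ in Lemma~\ref{lem:basic}(ii) does not depend on the prior. It thus suffices to approximate $V$ within $\epsilon/2$ on the ball of radius $R$. For this we approximate the expectations of the $2n$ functions in Eq.~\eqref{eq:integrands}, uniformly over $|u|\le BR$ and $0\le s\le R^2$, within $\epsilon'=\epsilon/\poly(n,B)$.

Truncating $c_i$ at $T$ changes each expectation by at most $\poly(n,B)\,\EE_q[(1+c_i)^3]/T$. This is at most $\epsilon'/2$ for some $T=\poly(n,B,1/\epsilon)$. After truncation, the functions are bounded and Lipschitz with constants $\poly(n,B,1/\epsilon)$. Let $\hat q$ be the empirical distribution of the truncated samples, rounded down to polynomially many bits. Hoeffding's inequality and a union bound over a grid of polynomial size in the $(u,s)$-plane finish the proof. \qed

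\section{Postponed Proofs in Section~\ref{sec:opposed}}\label{app:opposed}
\paragraph{Proof of Theorem~\ref{thm:opposed}.}
Put $S=2\Gamma+2$. Choose $R_1=\poly(n,B)$ with $2\|\nabla\Psi_s(0)\|\le R_1$ for $s\in[0,S]$. Choose $K=\poly(n,B)$, with $K\ge R_1+1$, to bound the values and Lipschitz constants in Lemma~\ref{lem:basic}(i) for $\|\w\|\le R_1+1$ and $0\le s\le S+1$.

Fix $s\in[0,S]$. Write $\w=\w(s)$, $d=(\|\w\|^2-s)_+$ and $\nu=\frac12+d/\tau$. Optimality says that $\nabla\Psi_s(\w)+\nu\w=0$. By convexity,
\[
\nu\|\w\|^2=-\ip{\nabla\Psi_s(\w)}{\w}\le-\ip{\nabla\Psi_s(0)}{\w}\le\tfrac12R_1\|\w\| .
\]
Hence $\|\w\|\le R_1$. Also $d^{3/2}\le d\|\w\|\le\tau K=\delta^3$, so $d\le\delta^2$.

If $\Delta(s)>-\frac12$, then $\nu>\mu-\frac12\ge\frac12$, and so $\|\w\|^2=s+d$. This identity also holds when $s=0$. In both cases Eq.~\eqref{eq:V} gives
\begin{equation}\label{eq:res}
\|V(\w)+\Delta(s)\w\|\le2K^2d\le\delta .
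\end{equation}

\emph{The endpoints.} Suppose that the algorithm returns $\w(0)$. Then $-K\le\Delta(0)\le3\delta$ and $\|\w(0)\|\le\delta$. By Eq.~\eqref{eq:res}, the residual is at most $K\delta+\delta\le\epsilon/2$. If it does not return $\w(0)$, then $\Delta(0)>0$.

Next we claim that $\Delta(S)\le-\frac12$. Otherwise Eqs.~\eqref{eq:euler} and~\eqref{eq:res} give $\|\w\|^2-\Gamma\le\frac12\|\w\|^2+K\delta$. This implies $\|\w\|^2<S$, which contradicts $\|\w\|^2=S+d$.

\emph{The loop.} The objective defining $\w(s)$ is $\frac12$-strongly convex. On the region above, its gradient is $L$-Lipschitz in $(\w,s)$ with $L=\poly(K/\epsilon)$. Thus $\w(\cdot)$ and $\Delta$ are $\poly(K/\epsilon)$-Lipschitz. Until the loop stops, the computed signs are correct, so $I$ contains a zero of $\Delta$. The loop therefore stops within $O(\log(2nB/\epsilon))$ steps, at a point with $|\Delta(s)|\le3\delta$. By Eq.~\eqref{eq:res}, $\|V(\w(s))\|\le3K\delta+\delta\le\epsilon/2$. Any rational point within $\epsilon/(2K)$ of the returned point is an $\epsilon$-solution.

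\emph{Running time.} We evaluate $P_i$ by bisection, so gradients are available to any precision in polynomial time. To approximate $\w(s)$, run the ellipsoid method \citep{GLS88} in the ball of radius $R_1+1$. Stop when the computed gradient has norm at most a tolerance $\kappa$. The current point is then within $4\kappa$ of $\w(s)$.

At any earlier point $\w$ in the ball we have $\|\w-\w(s)\|\ge\kappa/(2L)$. The gradient then has inner product at least $\kappa^2/(8L^2)$ with $\w-\w(s)$. A sufficiently accurate gradient therefore separates $\w$ from a fixed ball of radius $1/\poly(KL/\kappa)$ about $\w(s)$. The volume argument bounds the number of steps by $\poly(m,\log(KL/\kappa))$, and $\kappa=1/\poly(K/\epsilon)$ suffices. \qed

\section{Postponed Proofs in Section~\ref{sec:ls}}\label{app:ls}
\paragraph{Proof of Theorem~\ref{thm:ls}.}
Here $P_i(u,\tau)=(u+\tau z_i)/(1+\tau)$. Let $D(s)=\prod_c(1+cs)$, where $c$ ranges over all values that occur in the prior. Then $A$, $\bb$ and $\mu$ are rational functions of polynomial degree with common denominator $D(s)^2$.

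Fix $t\in(0,\epsilon/(4R)]$ such that $A(0)+(\mu(0,0)+t)I$ is nonsingular. This number is used only in the analysis. Put
\[
M(\w)=A(\w^\top\w)+\big(\mu(\w,\w^\top\w)+t\big)I,\qquad V_t(\w)=V(\w)+t\w=M(\w)\w-\bb(\w^\top\w).
\]
Let $Z$ be the set of $\w\in\mathbb C^m$ with $D(\w^\top\w)\ne0$ and $\det M(\w)=0$. Since $\det M(0)\ne0$, this set has dimension at most $m-1$.

Clear denominators in the $m+1$ equations $\det M(\w)=0$ and $V_t(\w)=\xi$. Their degrees are at most some $d$ that is polynomial in the input size and independent of $t$. The graph of $V_t$ over $Z$ is the part of their zero set where $D(\w^\top\w)\ne0$, so its closure is a union of components of that zero set. By (F2), $V_t(Z)$ lies in the zero set of a nonzero polynomial of degree at most $d^{m+1}$.

Let the grid in Algorithm~\ref{alg:rps} have $2d^{m+1}$ equally spaced values in each coordinate. Its points have polynomial bit length. By the Schwartz--Zippel lemma, $\xi\notin V_t(Z)$ with probability at least $\frac12$.

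Suppose that this event occurs. By Eq.~\eqref{eq:euler}, $V_t-\xi$ points outward on the sphere of radius $R$. It thus has a zero $\w_\star$ with $\|\w_\star\|\le R$, and $\|V(\w_\star)\|\le\|\xi\|+tR\le\epsilon/2$. Since $\w_\star\notin Z$, we have $\w_\star=W(s,\nu)$ for $s=\|\w_\star\|^2$ and $\nu=\mu(\w_\star,s)+t$. Line~5 therefore succeeds. The expected number of rounds is at most two.

It remains to implement line~5. By Cramer's rule, $W$ and $\|V\circ W\|^2$ are rational functions of two variables, of polynomial degree and bit length. They can be computed in polynomial time, using interpolation for the determinants. The conditions $D(s)\ne0$, $\det(A(s)+\nu I)\ne0$ and $\|V(W(s,\nu))\|^2<\epsilon^2$ become strict polynomial inequalities after squaring and clearing even powers of denominators. Now apply (F3). \qed

\section{Postponed Proofs in Section~\ref{sec:hard}}
In this section, $O^*(\cdot)$ hides factors bounded by a fixed polynomial in the dimension $k$. These factors never depend on the parameter $\eta$ below, or on parameters chosen after it. We first describe the constructions with real numbers, all computable to any precision in polynomial time. Rounding is handled in Lemma~\ref{lem:cone}.

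Let $\mathcal C=[-Y,Y]^k$, where $1\le Y=O^*(1)$. A \emph{ridge sum} is a function $\sum_lf_l(\ab_l^\top\vv)$ with $O^*(1)$ terms and $\|\ab_l\|=O^*(1)$. We require each $f_l'$ to be bounded and Lipschitz, with constants $O^*(1)$, on the range of $\ab_l^\top\vv$ over $\mathcal C$. A \emph{hinge sum} is a function $\sum_l(\ab_l^\top\vv+a_{l0})_+$.

\subsection{A hard vector field}
Let $H$ be the adjacency matrix of the path $1,2,\dots,k$, and let $M_t=tI-H+(k+2)\eb_1\eb_k^\top$.

\begin{lemma}\label{lem:path}
For all $t\ge0$, the matrix $M_t$ is invertible and $\|M_t^{-1}\|\le(k+2)^5$.
\end{lemma}
\begin{proof}
Suppose that $t\ge2$. Then $A=tI-H$ has least eigenvalue at least $2-2\cos\frac{\pi}{k+1}\ge4/(k+1)^2$. Its inverse $\sum_{l\ge0}H^l/t^{l+1}$ has nonnegative entries. The denominator in the Sherman--Morrison formula is therefore at least $1$, and
\[
\|M_t^{-1}\|\le\|A^{-1}\|+(k+2)\|A^{-1}\|^2\le(k+2)^5.
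\]

Now suppose that $0\le t\le2$ and $M_t\vv=\rb$. Set $v_{k+1}=0$ and $v_0=-(k+2)v_k$. The equations become $v_{j-1}=tv_j-v_{j+1}-r_j$ for $j\in[k]$. Define $\omega_0=1$, $\omega_1=t$ and $\omega_{j+1}=t\omega_j-\omega_{j-1}$. These are the Chebyshev polynomials of the second kind at $t/2$, so $|\omega_j|\le j+1$. Downward induction gives
\[
v_j=\omega_{k-j}v_k-\sum_{i=j+1}^k\omega_{i-j-1}r_i\qquad(0\le j\le k).
\]
At $j=0$ this reads $(k+2+\omega_k)v_k=\sum_i\omega_{i-1}r_i$. Hence $|v_k|\le k\|\rb\|_1$, and then $|v_j|\le2k^2\|\rb\|_1$ for $j\in[k]$. Thus $\|\vv\|\le2k^3\|\rb\|$.
\end{proof}

\begin{lemma}\label{lem:field}
From an instance of Proposition~\ref{prop:minmax} one can construct in polynomial time a dimension $k=3d$, numbers $Y$ and $1/\epsilon_1$ of size $O^*(1)$, and a ridge sum $\Phi$ with the following property. Let $F(\vv)=\nabla\Phi(\vv)+(k+2)v_k\eb_1$. Any $\vv\in\mathcal C$ that satisfies $\ip{F(\vv)}{\vv'-\vv}\ge-\epsilon_1$ for all $\vv'\in\mathcal C$ yields a solution of the instance.
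\end{lemma}
\begin{proof}
We begin with the normal map of \citet{Rob92}. Let $\widetilde Q=Q-J$. For $\zeta\in\br^d$, let $\pi(\zeta)$ be the projection of $J(\zeta-\bb)$ onto $[0,1]^d$. Its $i$th coordinate is a $1$-Lipschitz function $\pi_i$ of $\zeta_i$ alone. For $\tb=\pi(\zeta)$ we have
\[
J(Q\tb+\bb)=\big[\tb-J(\zeta-\bb)\big]+J(\zeta+\widetilde Q\tb).
\]
By the projection property, the $i$th coordinate of the bracket has nonnegative product with $t'-t_i$ for all $t'\in[0,1]$. It thus suffices to find $\zeta$ with $\|\zeta+\widetilde Q\pi(\zeta)\|\le\epsilon_0$.

Let $E_1,E_2\in\br^{k\times d}$ have $i$th columns $\eb_{3i-1}$ and $\eb_{3i}$, respectively. Then $E_1^\top HE_1=E_2^\top HE_2=0$ and $E_1^\top HE_2=I$. Put $C=E_1-\frac12E_2\widetilde Q$ and $U=-HC$. Since $\widetilde Q$ is symmetric,
\[
C^\top\eb_1=0,\qquad C^\top U=\widetilde Q .
\]
Choose an integer $C_0=O^*(1)$ with $C_0\ge\|C\|$, and set
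\[
Y_0=(k+2)^5(1+2C_0d),\qquad \epsilon_1=\frac{\epsilon_0}{2C_0},\qquad\delta=\frac{\epsilon_1}{Y_0^3}.
\]
Define
\[
\Phi(\vv)=\frac\delta4\|\vv\|^4-\frac12\vv^\top H\vv+\sum_{i=1}^d\int_0^{(U^\top\vv)_i}\pi_i(u)\,du,
\qquad\text{so that}\qquad F(\vv)=M_{\delta\|\vv\|^2}\vv+U\pi(U^\top\vv).
\]
We have $\ip{F(\vv)}{\vv}\ge\delta\|\vv\|^4-(k+4)\|\vv\|^2-2C_0d\|\vv\|$. Choose an integer $Y=O^*(1)$ such that this is at least $1$ whenever $\|\vv\|\ge Y-1$. The identities $4ab=(a+b)^2-(a-b)^2$ and $12a^2b^2=(a+b)^4+(a-b)^4-2a^4-2b^4$ show that $\Phi$ is a ridge sum.

Let $\vv$ be as in the statement. Taking $\vv'=0$ gives $\|\vv\|<Y-1$. The unit ball about $\vv$ then lies in $\mathcal C$, so $\|F(\vv)\|\le\epsilon_1$. Lemma~\ref{lem:path} now gives the sharper bound $\|\vv\|\le Y_0$. With $\zeta=U^\top\vv$,
\[
C^\top F(\vv)=\delta\|\vv\|^2C^\top\vv+\zeta+\widetilde Q\pi(\zeta).
\]
Therefore $\|\zeta+\widetilde Q\pi(\zeta)\|\le C_0\epsilon_1+C_0\delta Y_0^3=\epsilon_0$.
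\end{proof}

\subsection{The core instances}
Write $\w=(\rho,\uu)\in\br\times\br^k$ and $\w^\circ=(1,0)$. All targets are $+1$. Let $g=-h_i'$, so that $g(p)=1/(1+e^p)$ for a logistic generator and $g\equiv1$ for a linear one. In both cases $g'\le 0$, and Eq.~\eqref{eq:br} reads
\begin{equation}\label{eq:brg}
\bar\x=\x+cg(p)\w,\qquad p=\x^\top\w+cg(p)\|\w\|^2 .
\end{equation}

The \emph{core} contains two main instances. Instance $1$ has label $+1$, so $\ell_1'(p)=-1/(1+e^{p})$, and it has $c_1=1/10$. Instance $2$ has label $-1$, so $\ell_2'(p)=1/(1+e^{-p})$, and it has $c_2\in\{0,1/10\}$. Given $\beta_1,\beta_2\in\br^k$ of norm at most $1$, their features and weights are
\[
\x_j=(b_j,\beta_j),\qquad b_j=j-c_jg(j),\qquad\gamma_j=\frac1{j\,|\ell_j'(j)|}\qquad(j=1,2).
\]
Thus $p_j=j$ at $\w^\circ$, and $\gamma_1=1+e$ and $\gamma_2=(1+e^{-2})/2$.

Given a symmetric matrix $A_0$ with $0\preceq A_0\preceq I$, the core also contains one \emph{pair} for each nonzero column $\ab$ of $A_0^{1/2}$. A pair consists of two non-manipulable instances with features $(0,\ab)$, weight $2$ and opposite labels. The core contributes the field
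\[
G(\w)=\sum_{j=1,2}\gamma_j\ell_j'(p_j)\bar\x_j+\sum_{\ab}2\tanh(\ab^\top\uu/2)\,(0,\ab).
\]
Write $G=(G_0,G_\perp)\in\br\times\br^k$. Since $1-cg'(p)\|\w\|^2\ge1$, the implicit function theorem shows that $G$ is smooth. On the ball of radius $20$, $G$ and its first two derivatives are $O^*(1)$.

\begin{lemma}\label{lem:core}
\textup{(i)} For $\rho\ge0$, the number $G_0(\rho,0)$ has the sign of $\rho-1$ and has magnitude at least $0.4\,(1-e^{-|\rho-1|/6})$.

\textup{(ii)} $G(\w^\circ)=(0,\fb)$ with $\fb=\beta_2/2-\beta_1$, and the Jacobian of $G$ at $\w^\circ$ is
\[
\begin{pmatrix}d_0&\rb^\top\\ \tilde\rb&E\end{pmatrix},\qquad
\rb=\sum_j\vartheta_jr_j\beta_j,\quad\tilde\rb=\sum_j\vartheta_j\tilde r_j\beta_j,\quad E=A_0+\sum_j\vartheta_j\beta_j\beta_j^\top-\nu I .
\]
The scalars $d_0,\nu,\vartheta_j>0$ and $r_j,\tilde r_j$ depend only on $g$ and $c_2$. If $c_2=1/10$, then $(r_1,r_2)$ and $(\tilde r_1,\tilde r_2)$ are linearly independent.
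\end{lemma}
\begin{proof}
(i) At $\w=(\rho,0)$, let $m_j=b_j+c_j\rho g(p_j)$ be the first coordinate of $\bar\x_j$. Then $m_j\ge j-0.1$ and $p_j=\rho m_j\ge0.9\rho$. Since $|g'(p)|\le e^{-p}$, both $\rho^2|g'(p_j)|$ and $p_j|g'(p_j)|$ are at most $1$. Differentiating in $\rho$ gives
\[
p_j'=\frac{b_j+2c_j\rho g(p_j)}{1+c_j\rho^2|g'(p_j)|}\ge0.8,\qquad
|m_j'|=\frac{c_j\big|g(p_j)-p_j|g'(p_j)|\big|}{1+c_j\rho^2|g'(p_j)|}\le0.1 .
\]
Let $\chi(\rho)=\log(\gamma_2\ell_2'(p_2)m_2)-\log(\gamma_1|\ell_1'(p_1)|m_1)$. Then $\chi(1)=0$. The function $\ell_2'$ is increasing, and $-\log|\ell_1'(p)|$ has derivative at least $\frac12$ for $p\ge0$. Hence $\chi'\ge0.4-\frac29>\frac16$. Finally,
\[
G_0(\rho,0)=\gamma_2\ell_2'(p_2)m_2\,\big(1-e^{-\chi(\rho)}\big),
\]
and the factor in front is at least $\frac12\cdot\frac12\cdot1.9>0.4$. This proves (i). It also shows that $d_0=\chi'(1)>0$.

(ii) At $\w^\circ$ we have $\bar\x_j=(j,\beta_j)$, $\gamma_1\ell_1'(1)=-1$ and $\gamma_2\ell_2'(2)=\frac12$. This gives the value of $G$. By Eq.~\eqref{eq:brg}, $\nabla p_j=(j+c_jg(j),\beta_j)/(1-c_jg'(j))$. The two main instances therefore contribute $\sum_j\vartheta_j(r_j,\beta_j)(\tilde r_j,\beta_j)^\top-\nu I$ to the Jacobian, where
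\[
\vartheta_j=\frac{\gamma_j\ell_j''(j)}{1-c_jg'(j)},\quad r_j=j+\frac{c_jg'(j)\ell_j'(j)}{\ell_j''(j)},\quad\tilde r_j=j+c_jg(j),\quad\nu=c_1g(1)-\tfrac12c_2g(2)\in(0,0.1].
\]
The pairs contribute $A_0$ to the lower right block.

Let $c_2=1/10$. For a linear generator, the ratios $r_j/\tilde r_j$ are $10/11$ and $20/21$. For a logistic generator, $g'=-\ell_j''$, so $r_j=j-c_j\ell_j'(j)$. This gives $r_1=\tilde r_1$ and $r_2<2<\tilde r_2$. In both cases the two ratios differ.
\end{proof}

\subsection{Confining the learner to a thin cone}
\begin{lemma}\label{lem:cone}
Fix a core and put $T=Y\|\fb\|_1$. Let $\eta>0$ be rational and below a sufficiently small inverse polynomial in $k$. Let $\widetilde\Theta$ be a hinge sum with $n_0$ terms that is $O^*(1)$ on $\mathcal C$. One can add $n'=n_0+2k+1$ instances with label $-1$ and any prescribed $c\in\{0,1/10\}$, and then round and rescale the data, so that every $1$-solution of the resulting game yields a point $\vv\in\mathcal C$ with
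\begin{equation}\label{eq:mixed}
\Big\langle E\vv-\frac{\rb^\top\vv+T}{d_0}\,\tilde\rb,\ \vv'-\vv\Big\rangle+\widetilde\Theta(\vv')-\widetilde\Theta(\vv)\ \ge\ -O^*(\eta)\qquad\text{for all }\vv'\in\mathcal C .
\end{equation}
The learner's weights are integers. The weights, the features and their common denominator are bounded by a polynomial in $k$, $n_0$, $1/\eta$ and the largest coefficient of $\widetilde\Theta$.
\end{lemma}
\begin{proof}
We may assume that $\eta Y\sqrt k\le0.1$. We choose large integers $\Lambda$, $\Omega$ and $1/\lambda$, in this order. Each is polynomial in the quantities listed in the statement.

\emph{Construction.} Let $\mathcal K=\{\rho(1,\eta\vv):\rho\ge0,\ \vv\in\mathcal C\}$. With $\widetilde\Theta(\vv)=\sum_l(\ab_l^\top\vv+a_{l0})_+$, define
\begin{align*}
L_0(\w)&=(\eta T\rho-\fb^\top\uu)_++\sum_l(\eta\,\ab_l^\top\uu+\eta^2a_{l0}\rho)_+,\\
\pen(\w)&=\sum_{j=1}^k\big[(u_j-\eta Y\rho)_++(-u_j-\eta Y\rho)_+\big].
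\end{align*}
On $\mathcal K$ the penalty vanishes, and
\begin{equation}\label{eq:L0}
L_0(\rho(1,\eta\vv))=\rho\big[\eta(T-\fb^\top\vv)+\eta^2\widetilde\Theta(\vv)\big].
\end{equation}
Write $L=L_0+\Lambda\,\pen$ as $\sum_{l=1}^{n'}(\varphi_l^\top\w)_+$. For each $l$, add an instance with features $\Omega\varphi_l$, label $-1$ and weight $1/\Omega$. Let $\Xi$ be the field contributed by these instances. Finally, round all features and weights up to multiples of $\lambda$, and divide the weights by $\lambda$. Let $V$ be the map \eqref{eq:V} of this game, and suppose that $\|V(\w)\|\le1$.

Define $\hat\w\in\mathcal K$ as follows. If $\rho\le0$, set $\hat\w=0$. Otherwise keep $\rho$ and clip each $u_j$ to $[-\eta Y\rho,\eta Y\rho]$. In both cases $\|\hat\w\|\le\|\w\|$ and $\|\w-\hat\w\|\le\pen(\w)/\eta$.

\emph{Step 1: $\w$ is bounded.} We use the identity in Eq.~\eqref{eq:euler}. Each pair contributes a nonnegative amount, and $\ell_1'(p)p\ge-1$. For an instance with label $-1$, Eq.~\eqref{eq:brg} gives
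\begin{equation}\label{eq:soft}
\ell_2'(p)\,p\ \ge\ (p)_+-1\ \ge\ (\x^\top\w)_+-1 .
\end{equation}
Take $\Omega\ge n'$ and $\lambda$ small. Then
\[
\lambda\|\w\|\ \ge\ \lambda\ip{V(\w)}{\w}\ \ge\ \tfrac12(\x_2^\top\w)_++L(\w)-6-\tfrac1{20}(1+\|\w\|),
\]
where the last term absorbs the rounding. We have $\x_2^\top\hat\w\ge\|\hat\w\|$ and $\|\x_2\|\le3$. Thus $\frac12(\x_2^\top\w)_+\ge\frac12\|\w\|-2\|\w-\hat\w\|$. If $\Lambda\ge2/\eta$, then $L(\w)\ge2\|\w-\hat\w\|$. With $\lambda\le1/20$ we conclude that $\|\w\|\le20$.

On this ball, each instance's contribution is Lipschitz in its features and weight, with a polynomial constant independent of $\lambda$. For $\lambda$ small enough, the unrounded fields therefore satisfy $\|G(\w)+\Xi(\w)\|\le1/\Omega$.

\emph{Step 2: an inequality on the cone.} For the $l$th added instance, let $t_l\in(0,1)$ be the derivative of the learner's loss at its prediction. Then $\Xi(\w)=\sum_lt_l\varphi_l+O(n'/\Omega)$. Eqs.~\eqref{eq:brg} and~\eqref{eq:soft} give
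\[
t_l\,\varphi_l^\top\w\ge(\varphi_l^\top\w)_+-(1+\|\w\|^2)/\Omega,
\]
while $t_l\,\varphi_l^\top\w'\le(\varphi_l^\top\w')_+$ for every $\w'$. Hence, for all $\w'\in\mathcal K$ with $\|\w'\|\le30$,
\[
\ip{G(\w)}{\w'-\w}+L_0(\w')-L_0(\w)\ \ge\ \Lambda\,\pen(\w)-O(n'/\Omega).
\]
Taking $\w'=0$ gives $\Lambda\,\pen(\w)=O^*(1)$, and so $\|\w-\hat\w\|=O^*(1/(\Lambda\eta))$. The Lipschitz constants of $G$ and $L_0$ do not depend on $\Lambda$. For $\Lambda$ and then $\Omega$ large enough, we obtain
\begin{equation}\label{eq:coneVI}
\ip{G(\hat\w)}{\w'-\hat\w}+L_0(\w')-L_0(\hat\w)\ \ge\ -\eta^3\qquad(\w'\in\mathcal K,\ \|\w'\|\le30).
\end{equation}

\emph{Step 3: the radius.} From now on write $\hat\w=\rho(1,\eta\vv)$, with $\rho=0$ and $\vv=0$ if $\hat\w=0$. Taking $\w'=(\rho+\tau)(1,\eta\vv)$ in Eq.~\eqref{eq:coneVI} gives $\tau\mathcal R\ge-\eta^3$ for all $\tau\in[-\rho,1]$, where
\begin{equation}\label{eq:rad}
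\mathcal R=G_0(\hat\w)+\eta\,\vv^\top(G_\perp(\hat\w)-\fb)+\eta T+\eta^2\widetilde\Theta(\vv)=G_0(\rho,0)+O^*(\eta).
\end{equation}
The choice $\tau=1$ and Lemma~\ref{lem:core}(i) give $\rho\ge\frac12$. We may then take $\tau=-\frac12$, and find that $|\mathcal R|\le2\eta^3$. By Lemma~\ref{lem:core}(i) again, $\rho=1+\eta\varsigma$ with $\varsigma=O^*(1)$.

Thus $\hat\w-\w^\circ=\eta(\varsigma,\vv)+O^*(\eta^2)$. Taylor's theorem and Lemma~\ref{lem:core}(ii) give
\[
G_0(\hat\w)=\eta(d_0\varsigma+\rb^\top\vv)+O^*(\eta^2),\qquad
G_\perp(\hat\w)=\fb+\eta(\varsigma\tilde\rb+E\vv)+O^*(\eta^2).
\]
Substituting into Eq.~\eqref{eq:rad} yields $\varsigma=-(\rb^\top\vv+T)/d_0+O^*(\eta)$.

\emph{Step 4: the tangential directions.} Take $\w'=\rho(1,\eta\vv')$ in Eq.~\eqref{eq:coneVI}. By Eq.~\eqref{eq:L0}, the terms in $\fb$ cancel. Dividing by $\rho\eta^2$ leaves
\[
\ip{\varsigma\tilde\rb+E\vv}{\vv'-\vv}+\widetilde\Theta(\vv')-\widetilde\Theta(\vv)\ge-O^*(\eta).
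\]
Inserting the value of $\varsigma$ gives Eq.~\eqref{eq:mixed}.
\end{proof}

\subsection{Completing the reductions}
\paragraph{Proof of Theorem~\ref{thm:ppad}.}
Membership follows from Theorem~\ref{thm:exist}. For hardness, take $\Phi$, $F$, $Y$ and $\epsilon_1$ from Lemma~\ref{lem:field}. Use the core with $c_2=1/10$ and $A_0=0$, which has no pairs. Let $\alpha>0$ be small. By the linear independence in Lemma~\ref{lem:core}, we can choose $\beta_1$ and $\beta_2$ so that
\[
\tilde\rb=\alpha\eb_1,\qquad\rb=-\alpha d_0\eb_k .
\]
Each $\beta_j$ is $\alpha$ times a fixed linear combination of $\eb_1$ and $\eb_k$. Define
\[
\Theta(\vv)=\frac{\alpha^2}{k+2}\Phi(\vv)-\frac12\vv^\top E\vv+\frac{\alpha T}{d_0}v_1 .
\]
Then
\begin{equation}\label{eq:match}
E\vv-\frac{\rb^\top\vv+T}{d_0}\,\tilde\rb+\nabla\Theta(\vv)=\frac{\alpha^2}{k+2}F(\vv).
\end{equation}

We claim that $\Theta$ is a ridge sum with convex terms. Write
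\[
\frac{\alpha^2}{k+2}\Phi(\vv)-\frac12\sum_j\vartheta_j(\beta_j^\top\vv)^2=\alpha^2\sum_lf_l(\ab_l^\top\vv),
\]
where the ridge sum on the right does not depend on $\alpha$. Let $M=O^*(1)$ bound the Lipschitz constants of the $f_l'$. Then
\[
\Theta(\vv)=\alpha^2\sum_l\Big[f_l(\ab_l^\top\vv)+\frac M2(\ab_l^\top\vv)^2\Big]+\frac12\vv^\top\Big(\nu I-\alpha^2M\sum_l\ab_l\ab_l^\top\Big)\vv+\frac{\alpha T}{d_0}v_1 .
\]
Each bracket is convex. Fix $\alpha=1/\poly(k)$ so small that $\|\beta_j\|\le1$ and the matrix in the middle is positive definite. The middle term is then a sum of $k$ squares of linear forms. This proves the claim.

Now interpolate each convex term linearly on a grid of spacing $\eta$. The interpolant is an affine function plus a nonnegative combination of hinges. Up to an additive constant of size $O^*(1)$, the affine part is itself a hinge that is active on all of $\mathcal C$. We obtain a hinge sum $\widetilde\Theta$ with $O^*(1/\eta)$ terms and $O^*(1)$ coefficients. On $\mathcal C$ it is $O^*(1)$, and it differs from $\Theta$ by a constant plus $O^*(\eta)$.

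Apply Lemma~\ref{lem:cone}. A $1$-solution yields a point $\vv$ that satisfies Eq.~\eqref{eq:mixed} with $\Theta$ in place of $\widetilde\Theta$. For $\vv''\in\mathcal C$, take $\vv'=\vv+\sqrt\eta\,(\vv''-\vv)$. Since $\nabla\Theta$ is $O^*(1)$-Lipschitz on $\mathcal C$, Eq.~\eqref{eq:match} gives
\[
\ip{F(\vv)}{\vv''-\vv}\ge-O^*(\sqrt\eta).
\]
For a suitable $\eta=1/\poly(k)$, the right side is at least $-\epsilon_1$. Lemma~\ref{lem:field} then solves the min-max instance.

The game has $m=k+1$ features and $\poly(k)$ instances, and all its numbers are bounded by $\poly(k)$. Only instance $1$ has label $+1$. Choosing $c=1/10$ or $c=0$ for the added instances gives the two variants in the statement. \qed

\paragraph{Proof of Corollary~\ref{cor:perf}.}
Take the hard game with a linear generator and all $c_i=1/10$. Replace each instance by $\gamma_i$ copies of weight $1$, and replace each $(\x_i,y_i,z_i)$ by $(-\x_i,-y_i,-z_i)$. Neither operation changes $V$. The best response is now $\bar\x_i=\x_i-\w/10$, and the expected gradient in the statement equals $V(\w)/n$. Membership follows from Theorem~\ref{thm:exist}. \qed

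\paragraph{Proof of Theorem~\ref{thm:cls}.}
Define
\[
\Pi(\w)=\tfrac12\|\w\|^2+\sum_i\gamma_i\,\EE_q\Big[\min_{\bar\x}\Big(\ell_i(\bar\x^\top\w)+\frac{\|\bar\x-\x_i\|^2}{2c_i}\Big)\Big],
\]
where the minimum is read as $\ell_i(\x_i^\top\w)$ if $c_i=0$. Every manipulable instance is aligned, so the unique minimizer is given by Eq.~\eqref{eq:br}. The envelope theorem then gives $\nabla\Pi=V$. Also $\Pi(0)\le\Gamma$ and $\Pi(\w)\ge\frac12\|\w\|^2$.

Let $K=\poly(n,B)$ bound $\|V\|$ and the Lipschitz constant of $V$ on the ball of radius $\sqrt{2\Gamma}+2$. Run gradient descent from $0$ with step size $1/K$. Each step from a point with $\|V\|>\epsilon$ lowers $\Pi$ by at least $\epsilon^2/(2K)$, so $O(K\Gamma/\epsilon^2)$ steps suffice. Half of this decrease survives if the iterates and the values of $\Pi$ are rounded to polynomially many bits. This proves the running time bound, and it also places the problem in PLS. With Theorem~\ref{thm:exist}, the problem lies in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ \citep{FGHS22}.

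For hardness, take $Q$, $\bb$ and $\epsilon_0$ from Proposition~\ref{prop:qp}, and let $Y=1$. Use the core with $c_2=0$, $\beta_1=\beta_2=0$ and $A_0=\nu(I+Q)$. Then $\tilde\rb=0$ and $E=\nu Q$. Apply Lemma~\ref{lem:cone} with $c=0$ and the single hinge $\widetilde\Theta(\vv)=(\nu\,\bb^\top\vv+k)_+$, which is active on all of $\mathcal C$. Since $\nu$ is an absolute constant, Eq.~\eqref{eq:mixed} becomes
\[
\ip{Q\vv+\bb}{\vv'-\vv}\ge-O^*(\eta)\qquad\text{for all }\vv'\in[-1,1]^k .
\]
Choose $\eta=\min\{\epsilon_0,1\}/\poly(k)$. The game has $O(k)$ instances, and its numbers have polynomial bit length. Only instance $1$ is manipulable, and it is aligned. \qed

\end{document}
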